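# The parallel complexity of optimal trajectories with block norms and bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal trajectory problem asks for the positions of one facility over $T$ time-steps that minimize weighted travel plus weighted distances to demand points. Its parallel complexity is determined for every fixed block norm with rational unit ball, in every dimension. If the norm is a direct sum of hyperplane sections of $\ell_1$-spaces and quotients of $\ell_1$-spaces by a line, then instances with integer data written in unary are solvable in NC. For every other such norm the problem is P-complete, even if the demand points come from a fixed finite set and all weights are integers bounded by a constant. In the plane the boundary lies between hexagons and octagons. The proof also shows that linear programming is P-complete when every constraint involves at most two consecutive variables and all coefficients lie in $\{0,\pm1,\pm2\}$.

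**Keywords:** dynamic location, optimal trajectory, block norm, P-completeness

## 1 Introduction

Maier and Hamacher (2015) model a sales or security person who follows a moving crowd as a single facility that is relocated in discrete time-steps. For two time-steps and a block norm in the plane, Maier (2015) solves this problem geometrically. She describes the possible multipliers by a polygon grid and derives a subdivision of the plane that shows how one position depends on the other. The application, however, has many time-steps. It is natural to ask whether a long horizon can be cut into pieces that are summarized by such subdivisions, solved separately and then joined.

We show that, for data of polynomial magnitude, an efficient parallel algorithm exists when the norm turns the problem into a network problem. For every other rational block norm, an optimal trajectory can evaluate an arbitrary Boolean circuit, so no such algorithm exists unless NC = P. This already happens in the plane for $\|x\|_1+\|x\|_\infty$, a member of the family of Ward and Wendell (1980). No large numbers are needed: the circuit is encoded only in the order in which finitely many demand patterns follow each other.

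Bounded data are the main difficulty. A position can store many bits, but the data of one time-step can only act on its leading digits. We therefore let the positions carry a word forward in time and let the multipliers carry an updated word back. This exchange is repeated polynomially often, at finer and finer scales, inside a single optimal solution.

Section 2 states the result and discusses earlier work. Section 3 characterizes the tractable norms by the geometry of their unit balls. Section 4 evaluates circuits with one scalar variable per step, and Section 5 transfers this construction to trajectories. Open questions are collected in the last section.

## 2 Problem definition

Let $B\subset\mathbb R^n$ be a full-dimensional rational polytope with $B=-B$, and let $B^\circ$ be its polar. The *block norm* with unit ball $B$ is $\gamma(x)=\max_{q\in B^\circ}\langle q,x\rangle$. Throughout, $n$ and $\gamma$ are fixed, and constants may depend on them.

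An instance consists of demand points $d_{tm}\in\mathbb Z^n$ and integer weights $w_{tm}\ge0$ and $v_t\ge1$. A trajectory $X=(x_1,\dots,x_T)\in(\mathbb R^n)^T$ is *optimal* if it minimizes

$$F(X)=\sum_{t=1}^{T-1}v_t\,\gamma(x_{t+1}-x_t)+\sum_{t=1}^T\sum_{m=1}^M w_{tm}\,\gamma(x_t-d_{tm}).\tag{1}$$

The decision problem $\mathsf{Traj}(\gamma)$ asks whether some optimal trajectory ends at the origin. This holds if and only if adding $\gamma(x_T)$ to (1) leaves the optimal value unchanged. Since (1) is a linear program (Ward and Wendell, 1985), $\mathsf{Traj}(\gamma)$ is in P.

As usual, NC means polylogarithmic time on polynomially many processors, and P-completeness refers to logspace reductions; see Greenlaw et al. (1995).

**Definition 2.1**
We call $\gamma$ a *network norm* if, after a rational change of coordinates, $\gamma(x^1,\dots,x^h)=\sum_j\gamma_j(x^j)$, where each $\gamma_j$ has one of the following forms with $k\ge1$ and rational $\omega_i>0$:

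- (S) $\sum_{i=0}^k\omega_i|x_i|$ on the hyperplane $\{x\in\mathbb R^{k+1}\mid\sum_i x_i=0\}$;
- (Q) $\min_{\tau\in\mathbb R}\sum_{i=0}^k\omega_i|x_i-\tau|$ on the quotient $\mathbb R^{k+1}/\mathbb R(1,\dots,1)$.

**Theorem 2.2.** *Let $\gamma$ be a block norm with rational unit ball.*

*(i) If $\gamma$ is a network norm and the data are written in unary, then an optimal trajectory can be computed in NC, and $\mathsf{Traj}(\gamma)$ is in NC.*

*(ii) Otherwise there are a finite set $\mathcal D\subset\mathbb Z^n$, positive integers $v,w$ and a point $z\ne0$ with the following property. $\mathsf{Traj}(\gamma)$ is P-complete on the instances with $d_{tm}\in\mathcal D$, $M=|\mathcal D|$, $w_{tm}\le w$ and $v_t=v$. It is even P-hard to distinguish whether all optimal trajectories of such an instance end at $0$ or all end at $z$.*

*For $n=2$, case (i) applies exactly when $B$ has at most six extreme points.*

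Unless NC = P, in case (ii) one can therefore neither compute the optimal value in NC nor approximate the last optimal position with error below $\gamma(z)/2$. No claim is made about approximating the optimal value.

Earlier work on (1) gives finite dominating sets (Maier and Hamacher, 2015; Maier et al., 2018) and the algorithms of Maier (2015) for $T=2$. Dong et al. (2021) solve linear programs of small treewidth approximately in nearly linear sequential time.

The classical P-hardness proofs for linear programming (Dobkin et al., 1979) and maximum flow (Goldschlager et al., 1982) copy the wiring of a circuit into the constraints. Karloff and Ruzzo (1989) instead store a circuit evaluation in the digits of one number, using long input numbers. In Theorem 2.2(ii) neither wiring nor long numbers are available. For two variables per inequality and bounded treewidth, Lueker et al. (1990) place the feasibility problem in NC. Corollary 4.7 shows that optimization is P-complete already on a path with bounded coefficients.

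The constraint $y'\ge|y|$ used below is essentially that of Klee and Minty (1972). Gärtner et al. (2013) obtain exponentially large shadows from it, and Disser and Skutella (2018) use a related network to prove NP-hardness of parametric problems. Both constructions use coefficients of exponentially different sizes.

## 3 Geometric properties of the unit ball

Let $\mathcal V$ contain one point from each antipodal pair of extreme points of $B$. Let $\mathcal A$ contain one nonzero rational vector for each edge direction of $B^\circ$. An edge of $B^\circ$ is an intersection of facets, and the edges of a facet span its directions. Hence:

- **(F1)** For $a\in\mathcal A$, the hyperplane $a^\perp$ is spanned by elements of $\mathcal V$.
- **(F2)** For $b\in\mathcal V$, the hyperplane $b^\perp$ is spanned by elements of $\mathcal A$.

**Definition 3.1**
A *crossing* consists of distinct $a,a'\in\mathcal A$ and distinct $b,b'\in\mathcal V$ such that $\langle a,b\rangle$, $\langle a,b'\rangle$, $\langle a',b\rangle$ and $\langle a',b'\rangle$ are all nonzero.

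**Theorem 3.2.** *The norm $\gamma$ is a network norm if and only if it has no crossing.*

*Proof.* For type (S), the extreme points are multiples of vectors $e_i-e_j$, and the edge directions of the polar are coordinate functionals. For type (Q) these roles are exchanged. So neither type has a crossing. In a direct sum, $B^\circ$ is a product and every crossing lies within one summand.

Now suppose that there is no crossing. If $\mathcal V$ can be split into two nonempty parts with complementary spans, then $\gamma$ is a direct sum of two norms without crossings, and we use induction. The case $n=1$ is trivial. So assume that $n\ge2$ and that no such splitting exists. Put

$$\operatorname{supp}(q)=\{b\in\mathcal V\mid\langle q,b\rangle\ne0\}.$$

No support has exactly one element, since this would give a splitting.

*Case 1: Some support has two elements.* Call $b$ and $b'$ equivalent if they are equal or $\{b,b'\}$ is a support. Eliminating the common element of two such supports shows transitivity. Let $S$ be a class with $|S|\ge2$, and let $U=\{q\mid\operatorname{supp}(q)\subseteq S\}$.

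The map $s(q)=(\langle q,b\rangle)_{b\in S}$ is injective on $U$. The image $s(U)$ has dimension at least $|S|-1$ and contains no unit vector. It is therefore a hyperplane $\sum_{b\in S}\lambda_bs_b=0$ with all $\lambda_b\ne0$. After changing representatives in $\mathcal V$ we have $\lambda_b>0$. The vector $f=\sum_{b\in S}\lambda_bb$ is orthogonal to $U$.

Suppose that $f=0$. Then the span of $S$ has dimension at most $|S|-1=\dim U$, while $\mathcal V\setminus S$ spans $U^\perp$. As there is no splitting, $S=\mathcal V$ and $|S|=n+1$. Writing $x=\sum_b x_b\lambda_bb$, we obtain $\gamma(x)=\min_\tau\sum_b\lambda_b|x_b-\tau|$, which is type (Q).

It remains to exclude $f\ne0$. First note that

$$|\operatorname{supp}(q)\setminus S|\ge2\qquad\text{for all }q\notin U.\tag{2}$$

Indeed, subtracting an element of $U$ leaves at most one element of $S$ in the support. A single further element would then form a support by itself or be equivalent to an element of $S$.

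Let $\pi$ be the projection onto $\mathbb R^n/U$. The function $\langle\cdot,f\rangle$ is well defined and nonconstant on $\pi(B^\circ)$. Let $\mu$ be its maximum. Choose an edge $E$ of $\pi(B^\circ)$ on which it has range $[\mu',\mu]$ with $\mu'<\mu$. Then $G=B^\circ\cap\pi^{-1}(E)$ is a face of $B^\circ$, and $s$ maps $G$ bijectively onto the slab

$$\Big\{s\in[-1,1]^S\ \Big|\ \mu'\le\sum_b\lambda_bs_b\le\mu\Big\}.$$

To see this, observe that $\sum_b\lambda_bs_b$ determines the point of $E$. On each fibre of $\pi$, the map $s$ is a bijection onto the corresponding hyperplane, and the constraints belonging to $\mathcal V\setminus S$ are constant.

Every edge of the cube that meets the open slab gives an edge of $B^\circ$ whose projection is parallel to $E$. The directions of these edges have the same support outside $S$. By (2), two different directions would give a crossing. Hence all these cube edges have the same coordinate direction, say $b_0$.

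Put $\Lambda=\sum_b\lambda_b\ge\mu$. On the edges of the cube facet $s_{b_0}=1$, the sum $\sum_b\lambda_bs_b$ takes every value in $[2\lambda_{b_0}-\Lambda,\Lambda]$. These edges avoid the open slab, so $\mu\le2\lambda_{b_0}-\Lambda$. Thus every $q\in B^\circ$ with $\langle q,b_0\rangle=1$ satisfies $\langle q,b\rangle=-1$ for all other $b\in S$. One facet of $B^\circ$ is then contained in another, a contradiction.

*Case 2: Every nonempty support has at least three elements.* If a two-dimensional face of $B^\circ$ had three edge directions, the support of the first would be covered by the other two supports. It would share two elements with one of them, giving a crossing. So all two-dimensional faces are parallelograms.

A polytope whose two-dimensional faces are centrally symmetric is a zonotope, and every hyperplane spanned by generators of a zonotope is parallel to a facet (Ziegler, 1995, Section 7.3). After rescaling $\mathcal A$, we thus have $\gamma(x)=\sum_{a\in\mathcal A}|\langle a,x\rangle|$. Moreover, the dual basis of any basis $a_1,\dots,a_n\in\mathcal A$ consists of multiples of elements of $\mathcal V$. Hence two elements of $\mathcal A$ never have two common nonzero coordinates in such a basis.

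Suppose that two nonbasic elements $a,a'$ have exactly one common nonzero coordinate $i$. Then $a$ has another nonzero coordinate $j$, at which $a'$ vanishes. Replace $a_i$ by $a$ in the basis. Now $a_i$ and $a'$ both have nonzero coordinates at $a$ and at $a_j$, which is impossible.

So the nonbasic elements use pairwise disjoint sets of coordinates. Consequently $\gamma$ is a direct sum of one-dimensional norms and of norms $\sum_i|x_i|+|\sum_i\alpha_ix_i|$ with all $\alpha_i\neq0$. These are of type (S). □

**Example 3.3**
In the plane each element of $\mathcal A$ is orthogonal to exactly one element of $\mathcal V$, and vice versa. A crossing thus exists if and only if $B$ has at least eight extreme points. The maximum norm on $\mathbb R^3$ is of type (Q). On $\mathbb R^4$ it has the crossing $a=e_1+e_2$, $a'=e_1+e_3$, $b=(1,1,1,1)$, $b'=(1,1,1,-1)$.

*Proof of Theorem 2.2(i).* We first show that some optimal trajectory lies in $\frac1Q\mathbb Z^n$ for a constant $Q$. The objective splits over the summands of $\gamma$, so consider one summand in the form of Definition 2.1. After scaling by a constant, its demand points are integral.

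For type (S), take nodes $h_0,\dots,h_T$ and $(t,i)$ for $0<t<T$, and set $(0,i)=h_0$ and $(T,i)=h_T$. Send the amount $x_{t,i}$ from $(t-1,i)$ to $(t,i)$. For $0<t<T$, send $x_{t+1,i}-x_{t,i}$ from $h_t$ to $(t,i)$. Trajectories correspond exactly to signed circulations, and the arc costs are convex and piecewise linear with integral breakpoints. Hence there is an integral optimum.

For type (Q), choose the representatives of $x_2,x_3,\dots$ successively so that each travel term attains its minimum at $\tau=0$. Introduce a variable $\tau_{tm}$ for each demand term. The objective becomes a nonnegative combination of terms $|\xi-\xi'-k|$, with variables $\xi,\xi'$ and integers $k$. Replace every variable $\xi$ by $\lfloor\xi+\rho\rfloor$, with a common $\rho$ uniform in $[0,1)$. This preserves each term in expectation, so again there is an integral optimum.

If all $w_{tm}$ vanish, then $X=0$ is optimal. Otherwise every optimal trajectory satisfies $\gamma(x_t)\le F(0)+\max\gamma(d_{t'm})$, because nonzero weights are at least one. For unary data this leaves polynomially many lattice points. An optimal trajectory is a shortest path through $T$ layers of these points, and repeated min-plus squaring finds one in NC. Comparing two optimal values decides $\mathsf{Traj}(\gamma)$. □

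## 4 Evaluating circuits with one variable per step

### 4.1 Chain programs and their optimality conditions

**Definition 4.1**
A *chain program* has real variables $y_0,\dots,y_N$ and $N$ steps. Step $j$ relates $y=y_{j-1}$ to $y'=y_j$ and has one of the following types.

| Step | Constraint | Cost | Transition $(y,p)\to(y',p')$ |
|---|---|---|---|
| $\mathsf{Shift}(d)$ | $y'=y+d$ | $0$ | $(y+d,\ p)$ |
| $\mathsf{Toll}(c)$ | $y'=y$ | $cy$ | $(y,\ p-c)$ |
| $\mathsf{Gain}(g)$ | $y'=gy$ | $0$ | $(gy,\ p/g)$ |
| $\mathsf{Fold}$ | $y'\ge\lvert y\rvert$ | $0$ | $\pm(y,p)$, provided $y'>0$ and $p'>0$ |
| $\mathsf{Unfold}$ | $y\ge\lvert y'\rvert$ | $0$ | $\pm(y,p)$, provided $y>0>p$ |

The total cost is to be minimized. A *run* is a sequence of states $(y_j^*,p_j)$, $j=0,\dots,N$, that obeys the transitions. It is a *$C$-certificate* if $p_N=0$ and $|y_j^*|,|p_j|\le C$ for all $j$.

The multipliers $p_j$ play the role of the flow in the optimality conditions of Lefebvre et al. (1990), on which Maier (2015) builds. Every transition of a run has the form

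$$y_j^*=g_jy_{j-1}^*+d_j,\qquad p_{j-1}=g_jp_j+c_j,$$

where $g_j=\pm1$ and $c_j=d_j=0$ for the last two types.

The *violation* $\nu_j(y)$ of step $j$ is $|y_j-g_jy_{j-1}-d_j|$ for the first three types. It is $(|y_{j-1}|-y_j)_+$ for $\mathsf{Fold}$ and $(|y_j|-y_{j-1})_+$ for $\mathsf{Unfold}$.

**Lemma 4.2.** *Given a $C$-certificate, put $E_j(y)=p_j(y_j-g_jy_{j-1}-d_j)$. For every $y\in\mathbb R^{N+1}$,*

$$\operatorname{cost}(y)-\operatorname{cost}(y^*)=p_0(y_0-y_0^*)+\sum_{j=1}^NE_j(y),\qquad E_j(y)\ge-C\nu_j(y).\tag{3}$$

*If $y_0=y_0^*$ and all $\nu_j(y)$ and $E_j(y)$ vanish, then $y=y^*$. In particular, $y^*$ is the unique optimum subject to $y_0=y_0^*$.*

*Proof.* With $\Delta=y-y^*$ we have $E_j=c_j\Delta_{j-1}+p_j\Delta_j-p_{j-1}\Delta_{j-1}$. Summing and using $p_N=0$ gives the identity.

The inequality is clear for the first three types. For $\mathsf{Fold}$ we have $E_j=|p_j|(y_j-g_jy_{j-1})$, and for $\mathsf{Unfold}$ we have $E_j=|p_j|(y_{j-1}-g_jy_j)$. It follows in these cases too.

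In the last two cases $p_j\ne0$. So $\nu_j=E_j=0$ implies $y_j=g_jy_{j-1}+d_j$ for every type, and induction gives $y=y^*$. □

The *mirror image* of a program lists its steps in reverse order. It replaces $\mathsf{Shift}(d)$ by $\mathsf{Shift}(-d)$ and $\mathsf{Gain}(g)$ by $\mathsf{Gain}(1/g)$, keeps the tolls, and exchanges $\mathsf{Fold}$ and $\mathsf{Unfold}$. By the table, a run from $(y,p)$ to $(y',p')$ gives a run of the mirror image from $(y',-p')$ to $(y,-p)$.

### 4.2 Removing leading digits

**Lemma 4.3.** *Let $P_1,\dots,P_K\in\mathbb Q^2$ satisfy $P_{k+1}-P_k\ge(1,1)$ coordinatewise. There is a program of shifts, tolls and folds that has a run from $P_i+\varepsilon$ to $\varepsilon$ for every $i$ and every $\varepsilon$ with $\|\varepsilon\|_\infty<1/4$. The states of these runs are bounded in terms of $P_1,\dots,P_K$.*

*Proof.* A shift and a toll translate the state by any prescribed vector. To *fold at* a point $Q$, translate by $-Q$, apply $\mathsf{Fold}$, and translate by $Q$. This fixes every state that exceeds $Q$ in both coordinates. It reflects in $Q$ every state that is below $Q$ in both coordinates.

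For $k=1,\dots,K-1$, fold first at $(3P_k+P_{k+1})/4$ and then at $(P_k+3P_{k+1})/4$. These two operations fix $P_i+\varepsilon$ for $i>k$, and they map

$$P_k+\varepsilon\ \longmapsto\ \tfrac12(P_k+P_{k+1})-\varepsilon\ \longmapsto\ P_{k+1}+\varepsilon.$$

All comparisons are strict because $\|\varepsilon\|_\infty<1/4$. So every starting state arrives at $P_K+\varepsilon$. Finally, translate by $-P_K$. □

We call this program the *reader* of $P_1,\dots,P_K$. It removes the leading part of the state, whichever $P_i$ this is, and passes on the remainder unchanged.

For $\alpha,\alpha'>0$, the reader *at scales* $(\alpha,\alpha')$ has its shifts multiplied by $\alpha$ and its tolls by $\alpha'$. Its runs are obtained by applying $(y,p)\mapsto(\alpha y,\alpha'p)$.

### 4.3 Computing with order-preserving tables

A reader can only match digits of $y$ with digits of $p$ in an increasing way. We show that such matchings suffice for computation.

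**Definition 4.4**
A *table* for an interval $I\subseteq\{1,\dots,L\}$ is a list of rows $(e,e')$ with $e,e'\in\{0,1\}^I$, in which both columns are strictly increasing in lexicographic order. A *round* is a partition of $\{1,\dots,L\}$ into intervals of length one or three, with a table for each interval. A pair of words $u,u'\in\{0,1\}^L$ *fits* the round if, for each interval $I$, the pair $(u|_I,u'|_I)$ is a row of its table.

The *identity table* of a single position has the rows $(0,0)$ and $(1,1)$.

We use the P-complete circuit value problem (Greenlaw et al., 1995) in the following form. There are gates $1,\dots,s$. Gate $k$ is a constant or the NAND of two gates $i<j<k$, and gate $s$ is the output.

**Lemma 4.5.** *From a circuit one can compute in logarithmic space a length $L=O(s)$ and rounds $1,\dots,\ell-1$, where $\ell=O(s^2)$ and $\ell\equiv1\pmod4$, with the following property. There are words $u^0=0^L,u^1,\dots,u^{\ell-1}$ such that $(u^{r-1},u^r)$ fits round $r$ and the last letter of $u^{\ell-1}$ is the output.*

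*Proof.* Let $\varphi:\{0,1\}^2\to\{0,1\}$. To *write* $\varphi$ at a position means to change its letter from $0$ to the value of $\varphi$ on the two preceding letters. To *erase* $\varphi$ is the inverse operation.

Each of these operations is a round. On the three letters concerned, use the rows $(e0,\,e\varphi(e))$ or $(e\varphi(e),\,e0)$, respectively, for $e\in\{0,1\}^2$. Both columns are ordered by $e$. Use identity tables elsewhere.

Name the letters $0,0,z_1,h_1,z_2,h_2,\dots,h_{s-1},z_s$. We treat the gates in order, and all $h_i$ are zero between two gates. A constant gate $k$ is written into $z_k$. If gate $k$ is the NAND of $i<j$, we successively write

$$h_i=z_i,\qquad h_l=h_{l-1}\ \ (i<l<j),\qquad h_j=\operatorname{NAND}(h_{j-1},z_j),$$
$$h_l=h_{l-1}\ \ (j<l<k),\qquad z_k=h_{k-1}.$$

Then we erase $h_{k-1},\dots,h_i$ in this order, as in the reversible computation of Bennett (1973). Each operation depends only on the two preceding letters. Finally, pad with identity rounds. The tables are generated without evaluating any gate. □

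### 4.4 The construction

**Theorem 4.6.** *Fix a rational $\beta>1$. There are a constant $C$ and a finite set $\Sigma$ of steps with rational parameters, whose gains are $\beta$ and $1/\beta$, with the following property. From a circuit one can compute in logarithmic space a program over $\Sigma$ that has a $C$-certificate in which $y_0^*=0$ and $y_N^*\in\{0,1\}$ is the output of the circuit.*

*Proof.* Fix an integer $\kappa$ with $\theta=\beta^{-\kappa}\le1/8$, and take the rounds of Lemma 4.5. Append an incomplete round $\ell$ that has identity tables at positions $1,\dots,L-1$ and ignores position $L$. Let $u^\ell$ be $u^{\ell-1}$ with its last letter replaced by $0$.

Put $\sigma_r=(-1)^{\lfloor r/2\rfloor}$. For a word $e$ on an interval $I$ with last position $i$, put $[e]=\sum_{j\in I}e_j\theta^{j-i}$. If $e$ precedes $e'$ lexicographically, then $[e']-[e]\ge1$. To the interval $I$ of round $r$ we assign the following reader, where $(e,e')$ ranges over the rows of its table:

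- for odd $r$, the reader of the points $\sigma_r([e],[e'])$ at scales $(\theta^{(r-1)L+i},\theta^{rL+i})$;
- for even $r$, the reader of the points $\sigma_r([e'],[e])$ at scales $(\theta^{rL+i},\theta^{(r-1)L+i})$.

Lemma 4.3 applies to these points, taken in reverse order if $\sigma_r=-1$.

Let $\mathcal P_{\rm odd}$ consist of the readers of rounds $1,3,\dots,\ell$ in this order, with the intervals of each round taken from left to right. Define $\mathcal P_{\rm even}$ in the same way from rounds $2,4,\dots,\ell-1$. Let $\mathcal P$ be the mirror image of $\mathcal P_{\rm even}$, followed by $\mathcal P_{\rm odd}$. This program depends only on the tables.

**Correctness.** The words $u^r$ enter only through the certificate. Put

$$Z_r=\sigma_r\sum_{j=1}^Lu_j^r\,\theta^{rL+j},\qquad \hat y=\sum_{r\text{ even}}Z_r,\qquad \hat p=\sum_{r\text{ odd}}Z_r,\tag{4}$$

where $0\le r\le\ell$. Note that $Z_0=0$. Start $\mathcal P_{\rm odd}$ in the state $(\hat y,\hat p)$ and $\mathcal P_{\rm even}$ in the state $(\hat y,-\hat p)$.

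We claim that the reader for the interval $I$ of round $r$ removes exactly the terms with $j\in I$ from $Z_{r-1}$ and $Z_r$. By induction, the state in front of this reader contains the terms of $Z_{r-1}$ and $Z_r$ with $j\ge\min I$, and all $Z_{r'}$ with $r'>r$.

The terms of $Z_{r-1}$ and $Z_r$ lie in different coordinates, and both appear with sign $\sigma_r$. For odd $r$ this holds because $\sigma_{r-1}=\sigma_r$. For even $r$ it holds because $\sigma_{r-1}=-\sigma_r$ and the second coordinate was negated.

Since $(u^{r-1}|_I,u^r|_I)$ is a row of the table, the terms with $j\in I$, divided by the scales, form one of the reader's points. All other terms have distinct larger exponents. After division by the scales they sum to at most $\theta/(1-\theta)<1/4$ in absolute value, in each coordinate. Lemma 4.3 now proves the claim.

Consequently $\mathcal P_{\rm even}$ ends in $(0,-Z_\ell)$, and its mirror image has a run from $(0,Z_\ell)$ to $(\hat y,\hat p)$. The program $\mathcal P_{\rm odd}$ removes everything except the last term of $Z_{\ell-1}$. As $\sigma_{\ell-1}=1$, we obtain a run of $\mathcal P$

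$$\text{from }(0,Z_\ell)\text{ to }(u^{\ell-1}_L\,\theta^{\ell L},\ 0).\tag{5}$$

**Bounded data.** There are only finitely many tables, hence finitely many unscaled readers. So there is a constant $C\ge1$ such that, inside a reader at scales $(\theta^k,\theta^{k'})$ or its mirror image, the run satisfies

$$|y|\le C\theta^k,\qquad|p|\le C\theta^{k'}.\tag{6}$$

The shifts and tolls there are $\mathsf{Shift}(\theta^kd)$ and $\mathsf{Toll}(\theta^{k'}c)$, with $c,d$ from a finite set. We replace them as follows.

- Replace $\mathsf{Shift}(\theta^kd)$ by $\kappa k$ steps $\mathsf{Gain}(\beta)$, one $\mathsf{Shift}(d)$, and $\kappa k$ steps $\mathsf{Gain}(1/\beta)$.
- Replace $\mathsf{Toll}(\theta^{k'}c)$ by $\kappa k'$ steps $\mathsf{Gain}(1/\beta)$, one $\mathsf{Toll}(c)$, and $\kappa k'$ steps $\mathsf{Gain}(\beta)$.

Each replacement has the same overall transition as the original step. The first magnifies $y$ by at most $\theta^{-k}$ and shrinks $p$. The second magnifies $p$ by at most $\theta^{-k'}$ and shrinks $y$. By (6), all states remain bounded by $C$.

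Appending $\kappa\ell L$ steps $\mathsf{Gain}(\beta)$ turns the final state of (5) into $(u_L^{\ell-1},0)$, as required.

**Complexity.** There are $O(\ell L)$ readers, and each now has $O(\ell L)$ steps. Thus $N=O(s^6)$. Given the tables, the steps are listed with a constant number of counters. □

**Corollary 4.7.** *Consider linear programs $\min\sum_jc_jy_j$ with $c_j\in\{0,\pm1\}$, with $y_0=0$, and with one of the conditions*

$$y_j=y_{j-1}+d\ \ (d\in\{0,\pm1\}),\quad y_j=2y_{j-1},\quad2y_j=y_{j-1},\quad y_j\ge|y_{j-1}|,\quad y_{j-1}\ge|y_j|$$

*for each $j=1,\dots,N$. Deciding whether there is an optimum with $y_N=0$ is P-complete. Hardness holds even if the optimum is unique, is bounded by a constant and has $y_N\in\{0,1\}$.*

*Proof.* Take $\beta=2$ and $\theta=1/8$. Then the shifts and tolls in $\Sigma$ are multiples of $1/4$. Multiply them and the run by four, split them into unit steps, and append two steps $\mathsf{Gain}(1/2)$. Apply Lemma 4.2. □

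## 5 From chain programs to trajectories

### 5.1 Gadgets

A *gadget* is a system of conditions on points $z_0,\dots,z_h\in\mathbb R^n$. For each $i\ge1$ it has one *move* $z_i-z_{i-1}\in\mathbb R_{\ge0}b_i$, where $b_i$ is an extreme point of $B$. In addition it has finitely many *position conditions* $\langle a,z_i\rangle\le\alpha$, where $a$ is a rational multiple of an element of $\mathcal A$.

For a fixed $b\in\mathcal V$, a gadget *realizes* a step if the endpoint pairs $(z_0,z_h)$ of its solutions are exactly the pairs $(yb,y'b)$ for which $(y,y')$ satisfies the constraint of that step.

**Lemma 5.1.** *If $|\mathcal V|>n$, there is a $b\in\mathcal V$ for which shifts, tolls, folds and unfolds are realized by gadgets of constant size. If $\gamma$ has a crossing, then $b$ can be chosen so that $\mathsf{Gain}(\beta)$ and $\mathsf{Gain}(1/\beta)$ are realized as well, for some rational $\beta>1$.*

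*The right-hand sides are $0$ or $\pm d$, where $d$ is the parameter of a shift and $d=0$ for the other steps. Every feasible pair $(y,y')$ has a solution whose points have norm $O(|y|+|y'|+|d|)$.*

*Proof.* If every $a\in\mathcal A$ had a one-element support, no element of $\mathcal V$ would lie in the span of the others, so $|\mathcal V|=n$. Hence there are $a\in\mathcal A$ and distinct $b,b'\in\operatorname{supp}(a)$. If there is a crossing, take them from it.

Except for $b$, only the directions of these vectors matter, so we rescale freely. Arrange that $\langle a,b\rangle=\langle a,b'\rangle=1$. By (F2) there are multiples $a_1,a_2$ of elements of $\mathcal A$ with

$$\langle a_1,b\rangle=\langle a_2,b'\rangle=1,\qquad\langle a_1,b'\rangle=\langle a_2,b\rangle=0.$$

Also by (F2), membership in the line $\mathbb Rb$ can be expressed by position conditions. We impose it on both endpoints of every gadget.

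To *slide* along an element of $\mathcal V$ means to make two moves, in its two opposite directions. Let $\tilde a$ be a multiple of an element of $\mathcal A$ with $\langle\tilde a,b\rangle=1$. To *return via* $\tilde a$, slide along elements of $\mathcal V$ that form a basis of $\tilde a^\perp$, and end on $\mathbb Rb$. Such a basis exists by (F1). Returning takes a point $x$ to $\langle\tilde a,x\rangle b$.

*Shift and toll.* From $yb$, slide along $b'$ to the hyperplane $\langle a_2,x\rangle=d$, and return via $a$. The result is $(y+d)b$. A toll uses $d=0$.

*Fold.* Move by $s_1b'$ with $s_1\ge0$ into the half-space $\langle a,x\rangle\ge0$. Then move by $s_2b$ with $s_2\ge0$ into $\langle a_1,x\rangle\ge0$, and return via $a$. The conditions say that $s_1,s_2\ge\max\{0,-y\}$. Hence $y'=y+s_1+s_2$ ranges exactly over $[|y|,\infty)$.

Since $B=-B$, a gadget read backwards is again a gadget, and it realizes the inverse relation. This gives $\mathsf{Unfold}$.

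*Gain.* Let $a'$ complete the crossing, with $\langle a',b\rangle=1$, and put $\lambda=\langle a',b'\rangle\ne0$. Exchanging $a$ and $a'$ at the outset replaces $\lambda$ by $1/\lambda$, so we may assume $\lambda\ne2$.

If $\lambda\ne1$, slide along $b'$ to $a^\perp$ and return via $a'$. This multiplies $y$ by $1-\lambda\notin\{0,1,-1\}$. Doing so twice gives a positive gain different from one.

If $\lambda=1$, then (F1) gives a multiple $b''$ of an element of $\mathcal V$ with $\langle a,b''\rangle=0$ and $\langle a',b''\rangle=1$. Slide along $b''$ to $(a')^\perp$, which leads to $y(b-b'')$. Now repeat the following $k$ times: slide along $b'$ to $a^\perp$, and then along $b$ to $(a')^\perp$. Each repetition adds $y(b-b')$. Returning via $a_1$ gives the gain $1-\langle a_1,b''\rangle+k$, which exceeds one for a suitable constant $k$.

In both cases the reversed gadget gives the reciprocal gain.

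For the norm bound, use only one of the two moves in each slide. The slide lengths depend linearly on the current point and on $d$. In a fold we have $s_1+s_2=y'-y$. □

### 5.2 Expressing the conditions by demand points

Given a program, concatenate its gadgets by identifying consecutive endpoints. The resulting points form a trajectory $X$. Let $y_j(X)$ be the value of $\langle a_1,\cdot\rangle$ at the last point of gadget $j$, and let $y_0(X)=\langle a_1,x_1\rangle$.

For each extreme point $\tilde b$ of $B$, fix a rational $q_{\tilde b}$ in the relative interior of the corresponding facet of $B^\circ$. Then $\gamma(x)-\langle q_{\tilde b},x\rangle$ is nonnegative and vanishes exactly on $\mathbb R_{\ge0}\tilde b$. The *penalty* of gadget $j$ is

$$\Pi_j=\sum_{\text{moves}}\big(\gamma(z_i-z_{i-1})-\langle q_{b_i},z_i-z_{i-1}\rangle\big)+\sum_{\text{position conditions}}\big(\langle a,z_i\rangle-\alpha\big)_+ .$$

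It is nonnegative and vanishes exactly on the solutions of the gadget.

**Lemma 5.2.** *Fix $C$, and consider programs whose steps are realized by Lemma 5.1 and whose shifts and tolls are rational and bounded by $C$ in absolute value. There is a constant $W$ such that each of these programs yields an instance of (1) with rational data, all $v_t=W$, and the following properties.*

*(a) The demand data at time $t$ depend only on the one or two steps whose gadgets contain $x_t$, and on the place of $x_t$ in those gadgets.*

*(b) For every $C$-certificate there is a trajectory $X^*$ with $x_1^*=y_0^*b$ such that all $X$ satisfy, with $y=y(X)$,*

$$F(X)-F(X^*)\ge p_0(y_0-y_0^*)+\sum_j\big(E_j(y)+W\Pi_j\big),\qquad E_j(y)+W\Pi_j\ge\Pi_j.\tag{7}$$

*Proof.* We first show that $\nu_j\le C_1\Pi_j$ for a constant $C_1$. This is a special case of the error bound of Hoffman (1952). Both $\nu_j$ and $\Pi_j$ are nonnegative, positively homogeneous and piecewise linear in $(z_0,\dots,z_h,d)$, and $\nu_j$ vanishes wherever $\Pi_j$ does. Subdivide the space into finitely many simplicial cones on which both are linear. Comparing them on the generators gives $C_1$.

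Choose an integer $W\ge CC_1+1$ and put

$$\Phi(X)=\operatorname{cost}(y(X))+W\sum_j\Pi_j.$$

By Lemma 5.1, every $C$-certificate has a trajectory $X^*$ with $y(X^*)=y^*$ and zero penalties. Its points lie in a ball $\Omega$ of constant radius. By (3), the inequalities (7) hold with $\Phi$ in place of $F$.

It therefore suffices to find demand data such that $F\ge\Phi+\text{const}$ everywhere, with equality on $\Omega^T$. Up to a constant, $\Phi$ is the sum of $W\sum_t\gamma(x_{t+1}-x_t)$, of linear functions of the single points $x_t$, and of positive multiples of terms $|\langle a,x_t\rangle-\alpha|$.

Let $G$ be a vertex or an edge of $B^\circ$. Choose a rational $u$ such that $\langle\cdot,u\rangle$ is maximized over $B^\circ$ exactly on $G$. The demand point $z-\varrho u$ satisfies

$$\gamma(x-z+\varrho u)\ge\max_{q\in G}\langle q,x-z+\varrho u\rangle.\tag{8}$$

For $z$ in a fixed bounded set and a sufficiently large constant $\varrho$, equality holds for all $x\in\Omega$.

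If $G=[q,q']$ is an edge, the right-hand side of (8) is $\frac12|\langle q-q',x-z\rangle|$ plus an affine function. Taking $q-q'$ parallel to $a$ and $z=\alpha a/\langle a,a\rangle$ supplies each absolute value term, up to an affine function.

If $G=\{q\}$ is a vertex, the right-hand side is $\langle q,x\rangle$ plus a constant. Each vector $\pm e_i$ is a fixed nonnegative rational combination of vertices of $B^\circ$. Such demand points therefore supply all remaining linear terms.

This proves (b), and (a) is clear from the construction. □

*Proof of Theorem 2.2(ii).* By Theorem 3.2 there is a crossing. Take $b$ and $\beta$ from Lemma 5.1, the program from Theorem 4.6, and its instance from Lemma 5.2. Add the term $W'\gamma(x_1)$, with a constant $W'$ such that $W'\gamma(x)>C|\langle a_1,x\rangle|$ for all $x\ne0$.

The certificate has $y_0^*=0$. By (7), the trajectory $X^*$ is optimal, and every optimal $X$ has $x_1=0$ and $\Pi_j=E_j=0$ for all $j$. Lemma 4.2 gives $y(X)=y^*$. Hence $x_T=0$ if the circuit outputs $0$, and $x_T=b$ if it outputs $1$.

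Since $\Sigma$ is finite, Lemma 5.2(a) shows that only finitely many demand points and weights occur over all circuits. Multiply the weights and the coordinates by fixed common denominators. This only rescales the optimal trajectories. Let $\mathcal D$ be the resulting set of points, and give weight zero to those not used at a time-step. The instance is obtained from the program by table lookup, so the reduction needs logarithmic space.

The statement about $n=2$ follows from Example 3.3. □

### 5.3 Two consequences

The first consequence needs no complexity assumption. It shows that the subdivisions of Maier (2015) have no polynomial-size analogue for long horizons, even for bounded data.

**Corollary 5.3.** *Let $\gamma$ be a rational block norm that is not a network norm. There are instances with arbitrarily large $T$, demand points from a fixed finite set and bounded integer weights for which $f(x)=\min\{F(X)\mid x_1=x\}$ has $2^{\Omega(\sqrt T)}$ domains of linearity.*

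*Proof.* For $i=1,\dots,L$, take the reader of $(0,0),(1,1)$ at scales $(\theta^i,\theta^i)$. Replace its shifts and tolls as in Theorem 4.6, and apply Lemma 5.2. Then $T=O(L^2)$.

For every $u\in\{0,1\}^L$ there is a $C$-certificate starting in $(Z_u,Z_u)$, where $Z_u=\sum_iu_i\theta^i$. By (7), the convex function $y\mapsto f(yb)$ has the subgradient $Z_u$ at the point $Z_u$. A closed interval on which it is affine contains at most three of these points: its endpoints and one interior point. So there are at least $2^L/3$ pieces. Clearing denominators does not change this number. □

For binary input the tractable class is smaller.

**Corollary 5.4.** *Let $\gamma$ be a rational block norm, and let the data be written in binary. Then $\mathsf{Traj}(\gamma)$ is in NC if $B$ has $2n$ extreme points, and it is P-complete otherwise.*

*Proof.* In the first case $\gamma$ is the rectilinear norm in suitable coordinates. The coordinates separate, and each has an optimum that uses only coordinates of demand points (see Picard and Ratliff, 1978). Shortest paths give an NC algorithm as in Section 3.

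Otherwise use the program $\mathcal P$ from the proof of Theorem 4.6 with $\theta=1/8$, before any gains are inserted. Its parameters are bounded dyadic numbers of polynomial length, and (5) is a bounded certificate. Apply Lemma 5.2, add $W'\gamma(x_1)$ and clear denominators. All of this is possible in logarithmic space. As before, the optimal trajectories end at the origin if and only if the output is $0$. □

## 6 Conclusion and Future Research

For every fixed rational block norm, the optimal trajectory problem has been placed in NC or shown to be P-complete, both for unary and for binary data. In the plane the classification is as follows.

| Extreme points of $B$ | Unary data | Binary data |
|---|---|---|
| 4 | NC | NC |
| 6 | NC | P-complete |
| at least 8 | P-complete, even for bounded data | P-complete |

The gadgets use the symmetry of $B$ for sliding and for reversing time, so asymmetric polyhedral gauges are not covered. The Euclidean norm is not covered either, because the readers rely on exact piecewise linearity to pass on exponentially small remainders. It is also left open whether the exponent $\sqrt T$ in Corollary 5.3 is the right one for bounded data.
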